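# Generative–discriminative equivalence for Bernoulli HMMs with tied parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernoulli HMM (BHMM) word classifier is known to be equivalent to the log-linear HMM (LLHMM) obtained by dropping its normalization constraints. Such results have been proved one architecture at a time, and they can fail when parameters are tied. In this work the question is studied for arbitrary topologies and tying, with strictly positive parameters. We define an integer, the *defect*, which is computed by Gaussian elimination. If it is zero, every LLHMM converts into a BHMM with the same tying and the same posteriors. The converse holds for unambiguous architectures extended with an untied background word, provided that frames have at least $2\lceil\log_2N\rceil+1$ pixels, where $N$ is the number of prototypes. For unrestricted isolated-word architectures we determine the complexity exactly. Equivalence of posteriors is $\forall\exists\mathbb R$-complete. Equivalence of decisions, with ties broken by a fixed order, is $\Pi^1_2$-complete, and hence far harder than the halting problem. This holds already for two words, two prototypes and one pixel per frame.

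*Keywords:* Bernoulli HMM, Log-linear HMM, Parameter tying, Equivalence, Undecidability

## 1. Introduction

Bernoulli HMMs (BHMMs) recognize handwriting directly from binary images (Giménez and Juan, 2009). They are *generative* models: they assign a joint probability to an observation sequence $O$ and a transcription $S$, and decide by

$$S^\star(O)=\arg\max_S\,p_\theta(O,S). \tag{1}$$

Dropping the requirement that the parameters be probabilities gives a log-linear HMM (LLHMM), which is better suited to *discriminative* training. Giménez et al. (2014) proved that, for isolated words built from shared character models, both families realize the same decision rules. Their proof uses the Perron–Frobenius theorem and even preserves the posteriors. A theorem of this kind shows that the gains of discriminative training are not due to a larger family of classifiers.

Similar results are known for Gaussian HMMs (Heigold et al., 2007, 2011), context-free grammars (Smith and Johnson, 2007), linear-chain conditional random fields (Azeraf et al., 2023) and certain Bayesian network classifiers (Roos et al., 2005). Each gives a construction for one kind of architecture. However, recognizers tie their parameters in many other ways (Young et al., 1994), and a common one destroys the equivalence (Sec. 4.3). The question behind this line of work is therefore which architectures have the property, and whether there is a general method to find out.

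To our knowledge, this has not been answered. The closest results concern joint distributions on finite, fully observed trees with tied nodes. For these, Duarte and Görgen (2020) and Görgen et al. (2022) study when the model is log-linear. Zubia and Jansen (2026) place HMM identifiability problems in the theory of the reals. Comparing the decisions of two *given* probabilistic automata is classically undecidable (Paz, 1971). That does not settle our question, in which all parameters are quantified and none can be used to store an instance.

The contributions of this work are the following:

1. We define the defect of an architecture, which is computable in polynomial time. When it is zero, we give a closed-form conversion from discriminative to generative parameters (Theorem 1a).
2. We prove that zero defect is also necessary for equivalence of posteriors, for unambiguous architectures with a background word and at least logarithmically many pixels (Theorem 1b).
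3. We prove that equivalence of posteriors is $\forall\exists\mathbb R$-complete for general isolated-word architectures (Theorem 2).
4. We prove that equivalence of decisions, the notion defined by Giménez et al. (2014), is $\Pi^1_2$-complete when ties are broken by a fixed order (Theorem 3). Thus no criterion expressible in first-order arithmetic characterizes it.

The paper is organized as follows. Secs. 2 and 3 define tied BHMMs and LLHMMs. Sec. 4 proves the criterion. Sec. 5 builds architectures that evaluate polynomials, and Sec. 6 derives the completeness results from them. Sec. 7 states what remains open.

## 2. Tied Bernoulli HMM

An *architecture* $\mathcal A$ consists of a number of pixels $D$ and a finite directed multigraph with a source $I$ and a sink $F$. A *path* $\mathbf q$ is a walk from $I$ to $F$. The graph carries the following data.

- Each node other than $F$ is assigned a *row*, which is a finite set of *entries*. Its outgoing arcs are in bijection with these entries.
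- Some nodes other than $I$ and $F$ are *emitting*, and each is assigned one of $N$ *prototypes*. The others are *silent*.
- Each path has a class $S(\mathbf q)$.

Tying means that several nodes may have the same row or prototype. We assume that every node lies on a path, that every row and prototype is used, and that every path and every cycle contains an emitting node.

In an *isolated-word* architecture the class is given by the first arc. In Theorem 1 it may be any function of the path, such as a sentence.

A BHMM $\theta$ assigns a strictly positive probability vector $(\theta_j)_{j\in r}$ to each row $r$, and a vector $\mathbf p_e\in(0,1)^D$ to each prototype $e$. Suppose that $\mathbf q$ uses entry $j$ exactly $f_j(\mathbf q)$ times and visits the prototypes $e_1,\dots,e_T$. For $O=(\mathbf o_1,\dots,\mathbf o_T)$ with $\mathbf o_t\in\{0,1\}^D$, we set

$$p_\theta(O,\mathbf q)=\prod_j\theta_j^{f_j(\mathbf q)}\prod_{t=1}^Tb_{e_t}(\mathbf o_t),\qquad b_e(\mathbf o)=\prod_{d=1}^Dp_{ed}^{\,o_d}(1-p_{ed})^{1-o_d}. \tag{2}$$

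Summing over the paths of class $S$ with $T$ emissions gives $p_\theta(O,S)$. Only sequences whose length is that of some path are considered.

A state with a Bernoulli mixture is represented by a silent node, whose row holds the mixture coefficients, followed by one emitting node per component. These emitting nodes share the transition row of the state.

An architecture is *unambiguous* if a path is determined by its class and its prototype sequence. Linear word models in which consecutive states have no prototype in common are an example.

Finally, $\mathcal A^+$ denotes $\mathcal A$ extended with a *background word*. A new source chooses between $I$ and a new emitting node, which either loops or moves to $F$. Its paths form a new class. The two new rows and the new prototype are used nowhere else.

## 3. Tied Log-linear HMM Classifier

### 3.1. Log-linear Model

An LLHMM $\lambda$ has arbitrary real parameters, with the same tying:

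$$h_\lambda(O,\mathbf q)=\exp\Big(\sum_j\lambda_jf_j(\mathbf q)+\sum_t\lambda_{e_t}+\sum_{t,d}\lambda_{e_td}\,o_{td}\Big). \tag{3}$$

From now on, each prototype $e$ is also regarded as a row with a single entry, and $f_e(\mathbf q)$ counts its uses. With this convention, let $R$ be the number of rows and $M$ the number of entries, so that $\mathbf f(\mathbf q)\in\mathbb N^M$. Put

$$p_{ed}=\frac{e^{\lambda_{ed}}}{1+e^{\lambda_{ed}}},\qquad x_j=\lambda_j,\qquad x_e=\lambda_e+\sum_d\log(1+e^{\lambda_{ed}}).$$

This change of coordinates turns (3) into

$$h_\lambda(O,\mathbf q)=e^{\mathbf x\cdot\mathbf f(\mathbf q)}\prod_tb_{e_t}(\mathbf o_t). \tag{4}$$

The BHMMs are exactly the LLHMMs whose vector $\mathbf x$ lies in

$$\mathcal M=\Big\{\mathbf x\in\mathbb R^M:\ \sum_{j\in r}e^{x_j}=1\text{ for every row }r\Big\},$$

which is a manifold of dimension $M-R$.

### 3.2. Discriminative Classifier

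Let $h_\lambda(O,S)$ be the sum of (4) over the paths of class $S$. The posterior $p_\lambda(S\mid O)$ is proportional to it. The classifier chooses a maximizing class, with ties broken by a fixed order.

An architecture is *posterior equivalent* if for every $\lambda$ there is a BHMM $\theta$ with the same posteriors on all $O$. It is *decision equivalent* if for every $\lambda$ there is a BHMM $\theta$ with the same decisions on all $O$. The first property implies the second. The direction from generative to discriminative parameters is immediate from (4).

### 3.3. Feature Functions and the Defect

Following the idea of invariance transformations (Heigold et al., 2011), let

$$G=\{\mathbf g\in\mathbb R^M:\ \mathbf g\cdot\mathbf f(\mathbf q)\text{ is the same for all paths }\mathbf q\}.$$

The *defect* of the architecture is

$$\delta=R-\dim G. \tag{5}$$

A vector $\mathbf g$ lies in $G$ if and only if there are node potentials $\varphi$, with $\varphi(F)=0$, such that

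$$g_j+g_{e(v')}=\varphi(v)-\varphi(v') \tag{6}$$

for every arc $v\to v'$ with entry $j$. Here $e(v')$ is the prototype of $v'$, and the term is omitted if $v'$ is silent.

Indeed, (6) telescopes along paths. Conversely, if $\mathbf g\in G$, all walks from $v$ to $F$ have the same $\mathbf g$-weight, because they can be given a common prefix. This weight is $\varphi(v)$. Since $\mathbf g$ determines $\varphi$, the dimension of $G$ is the nullity of the system (6). Hence $\delta$ is computable in polynomial time.

The background word adds three rows, five entries and two independent equations on $\mathbf g$. Therefore $\delta(\mathcal A^+)=\delta(\mathcal A)$.

## 4. Equivalence Between Tied BHMMs and LLHMMs

**Theorem 1.** *Every architecture $\mathcal A$ has $\delta\ge0$.*

*(a) If $\delta=0$, then $\mathcal A$ and $\mathcal A^+$ are posterior equivalent. For rational weights $e^\lambda$, an equivalent BHMM is computable in polynomial time.*

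*(b) Suppose that $\delta>0$, that $\mathcal A$ is unambiguous, and that $D\ge2\lceil\log_2N\rceil+1$. Then there is a nonempty open set of LLHMMs on $\mathcal A^+$ whose posteriors are not those of any BHMM on $\mathcal A^+$.*

### 4.1. From Discriminative to Generative Parameters

Let $Z(\mathbf x)=\sum_{\mathbf q}e^{\mathbf x\cdot\mathbf f(\mathbf q)}$ and $\Omega=\{\mathbf x:Z(\mathbf x)<\infty\}$. This set is convex. It is also open: since every node lies on a path, $Z$ is finite exactly when the matrix of arc weights has spectral radius below one.

For $\mathbf x\in\Omega$, let $P_{\mathbf x}(\mathbf q)=e^{\mathbf x\cdot\mathbf f(\mathbf q)}/Z(\mathbf x)$. Apply the Baum–Welch formula to the expected counts under this distribution:

$$\rho(\mathbf x)_j=\log\frac{\mathbb E_{\mathbf x}f_j}{\sum_{j'\in r}\mathbb E_{\mathbf x}f_{j'}}\qquad(j\in r). \tag{7}$$

The expected counts are positive rational functions of the weights, so $\rho:\Omega\to\mathcal M$ is continuous. It has two further properties.

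- If $\mathbf x\in\mathcal M$, then $P_{\mathbf x}$ is an absorbing Markov chain. Each visit to a node with row $r$ selects entry $j$ with probability $e^{x_j}$. Hence $\mathbf x\in\Omega$ and $\rho(\mathbf x)=\mathbf x$.
- If $\mathbf g\in G$, then $P_{\mathbf x+\mathbf g}=P_{\mathbf x}$. Hence $\rho(\mathbf x+\mathbf g)=\rho(\mathbf x)$.

It follows that the map $\mathcal M\times G\to\Omega$, $(\mathbf x,\mathbf g)\mapsto\mathbf x+\mathbf g$, is injective. Its image is

$$\{\mathbf x\in\Omega:\ \mathbf x-\rho(\mathbf x)\in G\}, \tag{8}$$

which is closed in $\Omega$. Its domain is a manifold of dimension $M-\delta$.

By Brouwer's invariance of domain, a continuous injection from a manifold into $\mathbb R^M$ requires dimension at most $M$, and is open if the dimension equals $M$. Thus $\delta\ge0$. If $\delta=0$, the set (8) is nonempty, open and closed in the connected set $\Omega$. Consequently

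$$P_{\rho(\mathbf x)}=P_{\mathbf x}\qquad\text{for all }\mathbf x\in\Omega. \tag{9}$$

Now take any $\lambda$, and obtain $\bar{\mathbf x}$ from $\mathbf x$ by subtracting $\log\psi$ from every prototype coordinate. Let $V$ be the number of nodes, and let $w\ge1$ bound the entries of the arc weight matrix of $\mathbf x$. Every walk of $V$ arcs enters an emitting node. Hence, for $\psi>(Vw)^V$, the $V$-th power of the new matrix has row sums below one, and $\bar{\mathbf x}\in\Omega$.

Define $\theta$ by $\rho(\bar{\mathbf x})$ and the vectors $\mathbf p_e$ of $\lambda$. By (4) and (9),

$$p_\theta(O,\mathbf q)=\frac{h_\lambda(O,\mathbf q)}{Z(\bar{\mathbf x})\,\psi^T}. \tag{10}$$

The posteriors are therefore equal. The counts in (7) are obtained from one matrix inversion. The same argument applies to $\mathcal A^+$, which proves (a).

### 4.2. Discriminative Parameters Without a Generative Counterpart

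For (b) we must exclude every BHMM, including those whose prototypes differ from the ones of $\lambda$. There are three steps.

*Step 1: a polynomial obstruction.* Call a permutation $\sigma$ of the prototypes *admissible* if, for each path $\mathbf q$, some path $\sigma\mathbf q$ of the same class has the permuted prototype sequence. That path is unique by unambiguity. For such a $\sigma$, consider the pairs $(\boldsymbol\xi,\mathbf x')\in\mathcal M\times\mathbb R^M$ for which

$$\boldsymbol\xi\cdot\mathbf f(\sigma\mathbf q)-\mathbf x'\cdot\mathbf f(\mathbf q)\quad\text{does not depend on }\mathbf q. \tag{11}$$

Condition (11) amounts to finitely many linear equations with integer coefficients. In exponentiated coordinates these pairs thus form a semialgebraic set. For fixed $\boldsymbol\xi$, the solutions $\mathbf x'$ form a coset of $G$, if there are any. So the set has dimension at most $M-R+\dim G<M$.

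Projections do not increase semialgebraic dimension, and a semialgebraic subset of $\mathbb R^M$ of dimension below $M$ lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Sec. 2.8). Taking a product over $\sigma$, we obtain a polynomial $P\ne0$ such that $P(e^{\mathbf x'})=0$ whenever (11) holds for some $\sigma$ and $\boldsymbol\xi$.

Write its argument as $(\mathbf w,\mathbf z)$, where $\mathbf z$ holds the prototype coordinates. Let $P_0$ be the part of $P$ of lowest degree $k$ in $\mathbf z$, and choose a positive point at which $P_0\neq0$. The polynomial $t^{-k}P(\mathbf w,t\mathbf z)$ equals $P_0$ at $t=0$. Hence there are a neighborhood $\mathcal U$ of that point and a $t_0>0$ with

$$P(\mathbf w,t\mathbf z)\ne0\qquad\text{for }(\mathbf w,\mathbf z)\in\mathcal U,\quad 0<t<t_0. \tag{12}$$

*Step 2: the choice of $\lambda$.* The score of the background word has the form $C_0\psi_0^T\prod_tb_0(\mathbf o_t)$. Let $e^{\mathbf x}=(\mathbf w,\mathbf z)$ be the weights on $\mathcal A$. Split the pixels into three groups, the first two of size $\lceil\log_2N\rceil$. We require the following.

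1. $\psi_0>1/t_0$.
2. $(\mathbf w,(m_ez_e)_e)\in\mathcal U$ whenever each $m_e$ lies between the minimum and the maximum of $b_e/b_0$.
3. The marginals of $b_1,\dots,b_N$ are linearly independent on each of the first two groups, and distinct on the third.

These conditions are open. The second holds when $(\mathbf w,\mathbf z)\in\mathcal U$ and all pixel probabilities are close enough to $1/2$. The third holds outside a proper algebraic subset, since product distributions span all functions on a cube. So the conditions define a nonempty open set.

*Step 3: no BHMM fits.* Suppose that $\theta$ has the same posteriors. Let $\boldsymbol\xi\in\mathcal M$ be its log-probabilities on $\mathcal A$, let $b'_0,\dots,b'_N$ be its emissions, and let $a<1$ be its background loop probability. Put

$$m_e=\sum_{\mathbf o}b'_0(\mathbf o)\frac{b_e(\mathbf o)}{b_0(\mathbf o)},\qquad \tilde b_e=\frac{b'_0b_e}{m_eb_0},\qquad e^{\mathbf x'}=\Big(\mathbf w,\ \frac a{\psi_0}(m_ez_e)_e\Big).$$

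Each $m_e$ is an average of $b_e/b_0$. By conditions 1 and 2 and by (12), $P(e^{\mathbf x'})\ne0$. The $\tilde b_e$ are product distributions that still satisfy condition 3, because $b'_0/b_0$ is a positive product function.

The odds of each class against the background word agree in both models. Hence there is a constant $C>0$ such that, for all $S$, $T$ and $O$,

$$\sum_{\mathbf q}e^{\boldsymbol\xi\cdot\mathbf f(\mathbf q)}\prod_tb'_{e_t}(\mathbf o_t)=C\sum_{\mathbf q}e^{\mathbf x'\cdot\mathbf f(\mathbf q)}\prod_t\tilde b_{e_t}(\mathbf o_t), \tag{13}$$

where the sums run over the paths of class $S$ with $T$ emissions. Sum (13) over all frames but one, and add enough such identities to involve every prototype. This gives $\sum_ec'_eb'_e=\sum_ec_e\tilde b_e$ with all $c_e>0$.

We apply Kruskal's theorem, as Allman et al. (2009) do for Bernoulli mixtures. Suppose that a three-way array is a sum of $N$ rank-one terms, that any $k_i$ of their factors in mode $i$ are independent, and that $k_1+k_2+k_3\ge2N+2$. Then every decomposition into at most $N$ rank-one terms has the same terms (Kruskal, 1977).

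For $N\ge2$, condition 3 gives $(k_1,k_2,k_3)=(N,N,2)$. Hence $b'_{\sigma(e)}=\tilde b_e$ for some permutation $\sigma$. For $N=1$ this is immediate.

The products $\prod_t\tilde b_{e_t}(\mathbf o_t)$ are linearly independent, so their coefficients in (13) agree. By unambiguity, each coefficient comes from at most one path. Thus $\sigma$ is admissible and (11) holds. This gives $P(e^{\mathbf x'})=0$, a contradiction. ∎

### 4.3. Two Common Architectures

*Embedded character models.* Let words be concatenations of shared character models, each with its own entry and transition rows. Let the words be connected by a finite-state language model with untied rows. Whole mixtures, or single prototypes, may be shared freely. Choose one number per row:

- for a prototype, the value $g_e$;
- for a language model row, the potential of its node;
- for an entry or transition row, the potential of its nodes relative to the exit of the character;
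- for a mixture row, the potential of its node relative to its emitting nodes.

Equation (6) then gives tied arcs equal values, and the resulting $\mathbf g\in G$ determines the chosen numbers. So $\dim G\ge R$ and $\delta=0$. This recovers the theorem of Giménez et al. (2014), together with its version for continuous text.

*Shared transitions.* Let each word be a chain of emitting nodes with rows (stay, advance), and let the word priors be untied. Join a transition row to a prototype when some node has both, and let $c$ be the number of components of this bipartite graph.

Each loop imposes $g_{\mathrm{stay}}+g_e=0$, which leaves one free value per component. The advance entries are free, and the prior entries are then determined up to a constant. Hence

$$\delta=N-c.$$

The defect is zero exactly when states that share transitions also share emissions. It is therefore positive when context variants of a character share their transitions but not their emissions.

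Even decision equivalence can fail here. Suppose that two words $S,S'$ have the same $L$ transition rows in the same order, and that a prototype $e$ occurs in $S$ but not in $S'$. Make all vectors $\mathbf p_e$ equal, set $x_e>0$, and set the other non-prior coordinates to zero. The odds of $S$ against $S'$ depend only on the length, and are larger at $L+1$ than at $L$. Suitable priors make $S'$ win on all inputs of length $L$, and $S$ on all inputs of length $L+1$.

In any BHMM the two words have the same length distribution. Summing over $O$ would give both $\pi_{S'}\ge\pi_S$ and $\pi_S\ge\pi_{S'}$ for the priors. One of these is strict by the tie rule, which is impossible.

## 5. Tied BHMMs That Evaluate Polynomials

In an ambiguous architecture, paths can cancel in the difference between two word scores. We now use this to evaluate polynomials. Signed weights in probabilistic automata go back to Turakainen (1969), and polynomial encodings are used, for instance, by Bell (2022). The difficulty here is that no probability can be fixed. We obtain equal weights by a variant of the trick of von Neumann (1951), and read the input through determinants of emission probabilities.

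Let $H_0,\dots,H_{m-1}$ be integer polynomials in $\mathbf n=(n_1,\dots,n_k)$, $\mathbf y=(y_1,\dots,y_l)$, $\tau$ and $\tilde\tau$. Let $\Gamma_1$ add one to $n_1$, and let $\Gamma_0$ rotate the coordinates of $\mathbf n$. For $u\in\{0,1\}^B$, put

$$\mathbf n(u)=\Gamma_{u_1}\circ\dots\circ\Gamma_{u_B}(\mathbf 0).$$

Every point of $\mathbb N^k$ has this form, and appending zeros to $u$ does not change it.

For two prototypes and a block $W=(\mathbf o_1,\dots,\mathbf o_4)$ of four frames, define

$$a(\mathbf o,\mathbf o')=b_1(\mathbf o)b_2(\mathbf o')-b_2(\mathbf o)b_1(\mathbf o'),$$

$$\chi_0(W)=a(\mathbf o_1,\mathbf o_2)\,a(\mathbf o_3,\mathbf o_4),\qquad\chi_1(W)=a(\mathbf o_1,\mathbf o_4)\,a(\mathbf o_3,\mathbf o_2).$$

**Lemma.** *For any $D$, one can compute an architecture with two words $+,-$ and two prototypes, whose inputs are $O=(W_1,\dots,W_B,\mathbf o,\mathbf o')$ with $B\ge0$, such that the following hold.*

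*(i) Each $\lambda$ continuously determines effective parameters $\pi,\alpha,\mathbf p_1,\mathbf p_2,\mathbf y,\tau,\tilde\tau$ with coordinates in $(0,1)$. All values occur. The BHMMs give exactly those with $\tilde\tau=\tau$.*

*(ii) The odds are $h_\lambda(O,+)/h_\lambda(O,-)=\frac{\pi}{1-\pi}(1+X(O))$, where*

$$X(O)=\kappa'(\mathbf o,\mathbf o')\,a(\mathbf o,\mathbf o')\sum_{u\in\{0,1\}^B}H_{B\bmod m}(\mathbf n(u);\mathbf y,\tau,\tilde\tau)\prod_{i=1}^B\kappa(W_i)\chi_{u_i}(W_i). \tag{14}$$

*(iii) $|X(O)|\le(1-\eta)^B$.*

*Here $\kappa$, $\kappa'$ and $\eta$ are positive and depend on $\lambda$ only through $\alpha,\mathbf p_1,\mathbf p_2$. The construction takes polynomial time if $k=0$ and the coefficients and degrees are given in unary.*

### 5.1. The Architecture

Consider $m$-tuples of polynomials in $\mathbf n$ of bounded degree, written in the monomial basis. For $b\in\{0,1\}$, let $A_b$ be the integer matrix that composes each polynomial with $\Gamma_b$ and rotates the tuple by one place. Let $\mathbf v$ be the coefficient row vector of $(H_0,\dots,H_{m-1})$, and let $i^\star$ index the constant term of the first polynomial. Then

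$$(\mathbf vA_{u_1}\cdots A_{u_B})_{i^\star}=H_{B\bmod m}(\mathbf n(u)). \tag{15}$$

Write $\mathbf v$ as a sum of $L$ terms, each a signed monomial in $\mathbf y,\tau,\tilde\tau$ times a unit vector. Let $d\ge1$ bound the exponents. Write each row of $A_0$ and $A_1$ as a sum of exactly $J$ terms, each a signed unit vector or zero.

We describe the architecture as a program with finite memory, whose reachable configurations are the nodes. A *coin* is a row with two entries, and a toss is a silent node. The coins are $\pi,\alpha,\omega,\tau,U_0,U_1,y_1,\dots,y_l$. The name of a coin also denotes its normalized weight of heads. All emitting nodes share a row with one entry. There are two subroutines.

- *Draw among $K$ options.* Toss $\alpha$ exactly $K$ times. If there is exactly one head, return its position. Otherwise fail. Each option has probability $c_K=\alpha(1-\alpha)^{K-1}$.
- *Toss $\tilde\tau$.* Toss $\tau$. Then toss $U_1$ after heads or $U_0$ after tails, and ignore that second outcome.

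The program keeps an index $i$ and a sign $\varepsilon\in\{-1,0,1\}$.

1. Toss $\pi$ to choose the word, with heads meaning $+$.
2. Draw one of the $L$ terms of $\mathbf v$, and set $i$ and $\varepsilon$ to its index and sign. On failure, set $\varepsilon=0$. Toss each of $y_1,\dots,y_l,\tau,\tilde\tau$ exactly $d$ times. Set $\varepsilon=0$ unless each begins with at least as many heads as its exponent in the monomial.
3. While $\omega$ shows heads, do the following.
   - Draw $(b,\varepsilon_1,\varepsilon_2,j)\in\{0,1\}\times\{\pm1\}^2\times\{1,\dots,J\}$. On failure, set $\varepsilon=0$, emit with prototypes $(1,2,1,2)$ and end this round.
   - Take the $j$-th term of row $i$ of $A_b$. Move $i$ to its index, and multiply $\varepsilon$ by its sign and by $\varepsilon_1\varepsilon_2$. A zero term sets $\varepsilon=0$.
   - Emit four frames. Their positions are paired as $(1,2),(3,4)$ if $b=0$, and as $(1,4),(3,2)$ if $b=1$. The first pair has prototypes $(1,2)$ if $\varepsilon_1=1$ and $(2,1)$ otherwise. The second pair follows $\varepsilon_2$ in the same way.
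4. Set $\varepsilon=0$ unless $i=i^\star$. Draw one of the prototype pairs $(1,2)$ and $(2,1)$, taking $(1,2)$ on failure. If the word is $+$, the draw succeeded and $\varepsilon\neq0$, replace the pair by $(1,2)$ for $\varepsilon=1$ and by $(2,1)$ for $\varepsilon=-1$. Emit two frames with this pair and stop.

For $k=0$ the matrices have size $m$ and $J=1$, so the number of configurations is polynomial.

### 5.2. Its Scores

For every row other than $U_0$ and $U_1$, including the prototypes, the number of uses is a fixed affine function of $B$. Normalizing these rows therefore changes all scores by a factor $C\Psi^B$.

Let $|U_b|$ be the total weight of $U_b$. After summing over the ignored outcome, a toss of $\tilde\tau$ acts, up to a constant factor, as a coin with probability

$$\tilde\tau=\frac{\tau|U_1|}{\tau|U_1|+(1-\tau)|U_0|}.$$

This value is arbitrary in an LLHMM and equals $\tau$ in a BHMM, which proves (i). Moreover, $h_\lambda$ is $C\Psi^B$ times the distribution of the program run with the effective parameters.

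Let $\ell_\pm(O)$ be the likelihoods of the two words in that distribution. The emissions of word $-$ do not depend on $i$ or $\varepsilon$. Hence

$$\ell_-(O)=\omega^B(1-\omega)\,\nu(\mathbf o,\mathbf o')\prod_i\mu(W_i), \tag{16}$$

where the positive distributions $\mu$ and $\nu$ depend only on $\alpha,\mathbf p_1,\mathbf p_2$.

To compute $\ell_+-\ell_-$, follow the row vector that holds, for each index, the total weight of the partial runs ending there, each multiplied by its sign $\varepsilon$. After step 2 this vector is $c_L\mathbf v$. Summing over $\varepsilon_1$ and $\varepsilon_2$ shows that a block $W$ multiplies it by $c_{8J}\,(\chi_0(W)A_0+\chi_1(W)A_1)$. In step 4 the probabilities of the last two frames under the two words differ by $\varepsilon c_2a(\mathbf o,\mathbf o')$. Together with (15), this gives (14), with $\kappa=c_{8J}/\mu$ and $\kappa'=c_Lc_2/\nu$.

Only runs without failed draws contribute to $\ell_+-\ell_-$. Failures contribute at least

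$$\eta=(1-\alpha)^{8J}\min_{e,\mathbf o}b_e(\mathbf o)^4$$

to each $\mu(W)\le1$, so successes contribute at most $(1-\eta)\mu(W)$. Also $c_2|a|\le\nu$. This proves (iii). ∎

In what follows, the polynomials depend on $\tau$ and $\tilde\tau$ only through

$$s=\tilde\tau\,\big(1-2(\tilde\tau-\tau)^2\big)^2. \tag{17}$$

This quantity ranges over $[0,1)$ for LLHMMs and over $(0,1)$ for BHMMs. Any $\lambda$ with $s>0$ has a BHMM with the same posteriors: take $\tau=\tilde\tau=s$ and keep the other effective parameters. Only the case $s=0$ remains to be examined.

## 6. Complexity of the Equivalence Problem

### 6.1. Posterior Equivalence

The class $\forall\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of $\forall\exists$ sentences over the ordered field of reals (Schaefer and Štefankovič, 2024). It contains NP and coNP.

**Theorem 2.** *Deciding whether an isolated-word architecture, with $D$ in unary, is posterior equivalent is $\forall\exists\mathbb R$-complete. For every fixed $D\ge1$, it is hard for architectures with two words and two prototypes. It remains hard when a background word is added to them.*

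Thus Theorem 1b fails without unambiguity, unless $\mathrm P=\forall\exists\mathbb R$.

*Proof.* Membership is proved in Appendix A. For hardness, take a $\forall\exists$ sentence. By adding existential variables in the standard way, its quantifier-free part becomes a conjunction of equations of the forms $Y=1$, $Y+Y'=Y''$ and $YY'=Y''$.

Substitute the bijection $y\mapsto\frac1{1-y}-\frac1y$ from $(0,1)$ onto $\mathbb R$ for each variable. Clear denominators in each equation, and add the squares. The sentence becomes

$$\forall\mathbf y\in(0,1)^{l_1}\ \exists\mathbf z\in(0,1)^{l_2}:\ P(\mathbf y,\mathbf z)=0, \tag{18}$$

where $P$ has bounded degree and polynomially bounded integer coefficients. Apply the Lemma with $k=0$, with coins for both $\mathbf y$ and $\mathbf z$, and with

$$(H_0,\dots,H_{m-1})=\big(1,\ 1,\ y_1,\dots,y_{l_1},\ sP(\mathbf y,\mathbf z)\big).$$

Suppose that (18) is true and that $\lambda$ has $s=0$. Replace $\mathbf z$ by a zero of $P(\mathbf y,\cdot)$, and $s$ by $1/2$. No $H_j$ changes, so this is a BHMM with the same posteriors.

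Suppose that (18) fails at $\mathbf y$. Take $\lambda$ with this $\mathbf y$, with $s=0$ and with $\mathbf p_1\ne\mathbf p_2$. Choose frames with $a(\mathbf o,\mathbf o')\ne0$, and assume that $\theta$ has the same posteriors.

Inputs ending in two equal frames have $X=0$, so the priors agree. Hence the functions $X$ agree. On $B$ copies of the block $(\mathbf o,\mathbf o',\mathbf o',\mathbf o)$ followed by $\mathbf o,\mathbf o'$, each model has $X=K'K^BH_{B\bmod m}$ for its own constants $K,K'$. For $\lambda$ these are nonzero. The cases $B=0,1$ show that the constants agree, and then so do all the $H_j$. Thus $\theta$ has the same $\mathbf y$ and satisfies $sP(\mathbf y,\mathbf z)=0$ with $s>0$, a contradiction.

Finally, add a background word. The negative case uses only the odds between $+$ and $-$, so it is unchanged. In the positive case, by (16), lowering $\omega$ in the BHMM gives $h_\lambda(O,\pm)=C\psi^Tp_\theta(O,\pm)$ with $\psi$ as large as desired. Take $\psi>\psi_0$, in the notation of Sec. 4.2. Give the background word the loop probability $\psi_0/\psi$ and the emission $b_0$, and absorb the constants in the new prior. ∎

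### 6.2. Decision Equivalence

A set of integers is $\Pi^1_2$ if it is defined by a formula $\forall\boldsymbol\beta\,\exists\boldsymbol\gamma\,\Phi$, where $\boldsymbol\beta,\boldsymbol\gamma$ are infinite sequences of positive integers and $\Phi$ is arithmetical. Every such set has the normal form

$$\{i:\ \forall\boldsymbol\beta\ \exists\boldsymbol\gamma\ \forall t\ \ \mathcal R(i,\boldsymbol\beta|t,\boldsymbol\gamma|t)\}, \tag{19}$$

where $\mathcal R$ is computable and $|t$ denotes the prefix of length $t$ (Rogers, 1967, Ch. 16).

**Theorem 3.** *Deciding whether an isolated-word architecture is decision equivalent, with ties broken by a fixed order, is $\Pi^1_2$-complete under computable many-one reductions. It is hard already for two words, two prototypes and $D=1$.*

*Proof.* The property reads "for all $\lambda$ there is $\theta$ such that the decisions agree on all $O$". The last condition is arithmetical in the parameters, so the problem is in $\Pi^1_2$. Hardness takes three steps.

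*Step 1: the polynomials.* Let $\mathcal V\subseteq(0,1)^2$ be a computably enumerable union of open rational rectangles, and put

$$Y=\{y\in(0,1):\ (s,y)\notin\mathcal V\text{ for some irrational }s\in(0,1)\}.$$

A tuple $(n_1,\dots,n_5)\in\mathbb N^5$ describes the plane set

$$(n_1s-n_2)^2+n_3(n_1y-n_4)^2\le n_5. \tag{20}$$

Enumerate the tuples with $n_1\ge1$ and $n_3=1$ whose closed disc lies in one of the rectangles. These discs cover $\mathcal V$. Also enumerate the tuples $(n_1,n_2,0,0,0)$ with $0<n_2<n_1$. They describe the lines on which $s$ is a rational number in $(0,1)$.

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), we can compute an integer polynomial $Q(n_1,\dots,n_k)$ such that a tuple is enumerated exactly when it extends to a zero of $Q$ in $\mathbb N^k$. Note that $Q(\mathbf 0)\ne0$. Define

$$H_0=n_1y-n_2,\qquad H_1=(n_1s-n_2)^2+n_3(n_1y-n_4)^2-n_5+(n_5+1)Q(\mathbf n)^2.$$

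If $Q(\mathbf n)\ne0$, then $H_1\ge1$. Otherwise $H_1\le0$ is the inequality (20). Hence, for $s<1$,

$$H_1>0\text{ on all of }\mathbb N^k\iff s\le0,\ \text{ or }\ s\text{ is irrational and }(s,y)\notin\mathcal V. \tag{21}$$

Apply the Lemma with $D=1$ and $m=2$, and let ties go to $-$. With $\Delta=p_2-p_1$ we have $a(o,o')=\Delta(o'-o)$. Therefore

$$(\chi_0,\chi_1)=\Delta^2\cdot\begin{cases}(-1,0)&W=0110,\ 1001\\(0,-1)&W=0011,\ 1100\\(1,1)&W=0101,\ 1010\\(0,0)&\text{otherwise.}\end{cases}$$

This has two consequences. For a fixed input, all nonzero coefficients of the values of $H$ in (14) have the same sign. If $\Delta\ne0$, any single $u$ can be isolated using the blocks $0110$ and $0011$.

*Step 2: the exceptional parameters.* We claim that $\lambda$ has no BHMM with the same decisions if and only if

$$s=0,\qquad\Delta\ne0,\qquad\pi=\tfrac12,\qquad y\notin Y. \tag{22}$$

The case $s>0$ was settled after (17). If $\Delta=0$, then $X=0$ and $s$ is irrelevant. So let $s=0$ and $\Delta\ne0$.

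Suppose that $\pi\ne\frac12$. By (iii), the prior alone decides all sufficiently long inputs, uniformly in $s$ and for all priors near $\pi$. Finitely many inputs remain. Lowering $\pi$ slightly removes their ties and changes no decision. By continuity, $s$ can then be made slightly positive, which gives a BHMM.

Suppose that $\pi=\frac12$ and $y\in Y$. The decision is $+$ exactly when $X>0$. Replace $s$ by an irrational witness for $y\in Y$. For even $B$, the value of $X$ is unchanged. For odd $B$ its sign is unchanged, because $H_1>0$ everywhere in both models, by (21).

Suppose that $\pi=\frac12$ and $y\notin Y$, and let $\theta$ make the same decisions. The model $\lambda$ makes both decisions on arbitrarily long inputs. By (iii), $\theta$ also has prior $\frac12$.

Isolate one $u$, and use both endings $01$ and $10$. The two decisions reveal the sign of $\Delta H_j(\mathbf n)$, and we can do this for each $j$ and each $\mathbf n$. Since $H_1(\mathbf 0)=Q(\mathbf 0)^2>0$, the signs of $\Delta$ agree in the two models. The signs of $H_0$ then force the same $y$. The signs of $H_1$ force $H_1>0$ everywhere for $\theta$. As $\theta$ has $s>0$, (21) gives $y\in Y$, a contradiction.

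This proves the claim. The architecture is therefore decision equivalent exactly when $Y=(0,1)$.

*Step 3: the reduction.* Continued fractions identify infinite sequences of positive integers with the irrationals in $(0,1)$. Each finite prefix corresponds to an open interval with rational endpoints. Given $i$, let $\mathcal V$ be the union of the rectangles of those prefix pairs at which $\mathcal R$ fails, with $s$ coding $\boldsymbol\gamma$ and $y$ coding $\boldsymbol\beta$. Then $i$ belongs to (19) exactly when $Y$ contains all irrationals in $(0,1)$.

In that case $Y$ also contains the rationals. A rational $y$ lies in only finitely many prefix intervals, and they are nested. Choose an irrational $y'$ in the smallest. Every rectangle containing $(s,y)$ contains $(s,y')$, so a witness for $y'$ is a witness for $y$. ∎

With free priors, the exceptional set (22) has measure zero. The first part of the next result shows that undecidability does not depend on this.

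**Corollary.** *For architectures with two words, two prototypes and $D=1$, the following hold.*

*(a) Suppose that both families are restricted to equal word priors. No algorithm separates the decision equivalent architectures from those in which a nonempty open set of LLHMMs has no BHMM with the same decisions.*

*(b) For some architecture, the set of LLHMMs that have a BHMM with the same decisions is not Borel.*

*(c) If ZFC is consistent, then for some architecture the statement "only countably many LLHMM decision rules are not BHMM decision rules" is independent of ZFC.*

*Proof.* (a) Remove the outer square in (17). Then $s$ takes negative values on a nonempty open set of LLHMMs, and still ranges over $(0,1)$ for BHMMs. Step 2 shows that the exceptions are now given by $s\le0$, $\Delta\ne0$ and $y\notin Y$. Let $\mathcal V$ be the whole square if a given machine halts, and empty otherwise.

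(b) There is a computable $\mathcal R$ for which $\{\boldsymbol\beta:\exists\boldsymbol\gamma\,\forall t\ \mathcal R(\boldsymbol\beta|t,\boldsymbol\gamma|t)\}$ is not Borel (Moschovakis, 2009). The corresponding $Y$ is not Borel. By (22), it is the preimage of the set in question under the curve that varies only $y$.

(c) The constructible reals form a $\Sigma^1_2$ set (Jech, 2003, Ch. 25). By Kondô–Addison uniformization (Moschovakis, 2009, Sec. 4E), there is thus a parameter-free $\Pi^1_1$ set that ZFC proves to be in bijection with them. By the normal form, it can be taken as the set of irrationals outside $Y$.

By Step 2, the exceptional decision rules correspond bijectively to the pairs $(y,\operatorname{sign}\Delta)$ with $y\notin Y$. There are uncountably many in the constructible universe, and countably many after its $\omega_1$ is collapsed by forcing. ∎

## 7. Concluding Remarks and Future Work

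The equivalence between BHMMs and LLHMMs follows from a dimension count. Whenever the defect is zero, one Baum–Welch step on the model's own path distribution, after a length rescaling, gives the generative parameters. For unambiguous architectures with a background word and enough pixels, no other case is posterior equivalent. For general isolated-word architectures, posterior equivalence is $\forall\exists\mathbb R$-complete and decision equivalence is $\Pi^1_2$-complete. In particular, no sound and effective proof system establishes all true decision equivalences, or all their failures.

Two questions remain open. First, Theorem 1b concerns posteriors. We have not determined when a positive defect also rules out equal decisions, beyond the case in Sec. 4.3. Second, the architectures of Sec. 5 are highly ambiguous and contain long cycles. We do not know whether decision equivalence is decidable for left-to-right models.

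## Appendix A. Posterior equivalence is in $\forall\exists\mathbb R$

Use the positive weights $e^\lambda$ as universal variables and $\theta$ as existential variables. Replace each emitting node by a chain that reads its $D$ bits one at a time. Eliminate the silent arcs with a matrix inverse, whose entries are further existential variables. Each word score then has the form $\mathbf u\,C_{b_1}\cdots C_{b_n}\mathbf u'$ on bit strings $b_1\dots b_n$, with matrices of polynomial size.

The posteriors agree exactly when

$$h_\lambda(O,S)\,p_\theta(O,S')-h_\lambda(O,S')\,p_\theta(O,S)=0$$

for all $O$, $S$ and $S'$. By Kronecker products and a direct sum, each left-hand side has the same matrix form.

We use the usual invariant subspace test (Tzeng, 1992). Such a function vanishes identically if and only if there are square matrices $E,K_0,K_1$ and a row vector $\mathbf c$ with

$$\mathbf u=\mathbf cE,\qquad EC_0=K_0E,\qquad EC_1=K_1E,\qquad E\mathbf u'=\mathbf 0.$$

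Sufficiency follows by induction on $n$. For necessity, let the rows of $E$ span the vectors $\mathbf u\,C_{b_1}\cdots C_{b_n}$. Quantifying these unknowns existentially gives a $\forall\exists$ sentence of polynomial size.
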